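\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{float}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}

\title{\bf A Short Proof of the Exact-Modulus Characterization of Strong Quasiconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
{\bf Abstract.} We give a short proof of the theorem of Bao and Nam that a G\^ateaux differentiable function is $\sigma$-quasiconvex exactly when it satisfies the value-order gradient condition with the same $\sigma$. The proof maximizes one function on a segment and, following Matos Ascona et al., compares the maximizer with its mirror image. The new ingredient is a small multiple of the distance to the midpoint. Its corner replaces the analysis of sublevel sets on which both earlier proofs depend, and nothing beyond the extreme value theorem and Fermat's rule is needed. The argument is valid for every real $\sigma$, which answers a question of Dey and Reich on weak quasiconvexity. It also gives the characterization by Dini derivatives, with continuity relaxed to upper semicontinuity.
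\par}

\section{Introduction and Preliminaries}

By a theorem of Arrow and Enthoven \cite{arrow61}, a differentiable function $f$ on an open convex set is quasiconvex if and only if
\[
f(x)\le f(y)\quad\Longrightarrow\quad\la\nabla f(y),x-y\ra\le0 .
\]
Polyak's strong quasiconvexity \cite{polyak66} requires $f$ to lie below the larger of its two endpoint values by a quadratic amount along every segment; its uses in optimization are surveyed in \cite{grad24}. This paper concerns the corresponding quadratic form of the Arrow--Enthoven criterion.

The conditions involved are listed in Table~\ref{tab:conditions}. In it, $f$ is a real function on a convex subset $C$ of a real normed space $X$, and $\sigma$ is a real number. The derivatives $\nabla f$ and $D^+f$ are recalled at the end of this section.

\begin{table}[H]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}cl@{}}
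\hline
Label & Requirement on distinct points $x,y\in C$\\
\hline
$(A_\sigma)$ & $f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\frac\sigma2\lambda(1-\lambda)\|x-y\|^2$ whenever $0<\lambda<1$\\
$(B_\sigma)$ & $f(x)\le f(y)\ \Rightarrow\ \la\nabla f(y),x-y\ra\le-\frac\sigma2\|x-y\|^2$\\
$(B^+_\sigma)$ & $f(x)\le f(y)\ \Rightarrow\ D^+f(y;y-x)\ge\frac\sigma2\|x-y\|^2$, if this derivative is defined\\
\hline
\end{tabular}
\caption{The defining inequality and its two first-order forms.}
\label{tab:conditions}
\end{table}

For $\sigma>0$, Vladimirov, Nesterov, and Chekanov \cite{vladimirov78} showed that $(A_\sigma)$ implies the \emph{value-order gradient condition} $(B_\sigma)$, and stated that $(B_\sigma)$ implies $(A_{\sigma/2})$. Hadjisavvas and Lara \cite{hl25} found an error in the proof of the second assertion and supplied a correct proof. Bao and Nam \cite[Theorem~3.2]{bn25} then removed the factor $1/2$ by estimating how fast each end of a sublevel interval moves. A second proof, which covers $(B_\sigma^+)$ for functions continuous along segments, is due to Matos Ascona, Huaccha Neyra, Santa Cruz Calder\'on, and L\'opez-L\'azaro \cite[Lemma~3.1 and Theorem~3.1]{mhsl26}.

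The latter proof is the closest to ours. It adds a quadratic term to the restriction of $f$ to a segment and compares an interior maximizer of the sum with its reflection about the midpoint. This shows that the maximizer can only be the midpoint. Excluding the midpoint takes up the other three of its four steps, again through sublevel intervals. We keep the reflection and show that those three steps can be dispensed with. Specifically, we obtain the following.

\begin{enumerate}[(1)]
\item \emph{A short proof.} The equivalence of $(A_\sigma)$ and $(B_\sigma)$ (Theorem~\ref{thm:main}) follows from a maximum principle in which no modulus appears and whose proof takes a few lines (Lemma~\ref{lem:max}).
\item \emph{Moduli of either sign.} The same proof covers the Arrow--Enthoven case $\sigma=0$ and the case $\sigma<0$, which was left open in \cite[Remark~3.5]{dr26} (Remark~\ref{rem:weak}).
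\item \emph{Nonsmooth functions.} A small change proves the equivalence of $(A_\sigma)$ and $(B_\sigma^+)$ from \cite{mhsl26}, assuming only upper semicontinuity along segments (Theorem~\ref{thm:dini}).
\end{enumerate}

Section~2 contains the entire proof of the main theorem and compares it with the earlier ones. Section~3 treats Dini derivatives, and Section~4 concludes.

We write $\la\cdot,\cdot\ra$ for the pairing of $X$ with its dual $X^*$. For $C$ open, $f$ is \emph{G\^ateaux differentiable} if to each $z\in C$ there corresponds $\nabla f(z)\in X^*$ such that, for all $h\in X$, the function $\tau\mapsto f(z+\tau h)$ has derivative $\la\nabla f(z),h\ra$ at $0$. For arbitrary $f$ and $C$, the \emph{upper Dini derivative}
\[
D^+f(z;h):=\limsup_{\tau\downarrow0}\frac{f(z+\tau h)-f(z)}{\tau}\in[-\infty,\infty]
\]
is defined at $z\in C$ provided that $z+\tau h\in C$ for all small $\tau>0$.

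\begin{definition}[$\sigma$-quasiconvexity]
Given $\sigma\in\R$, we call $f\colon C\to\R$ \emph{$\sigma$-quasiconvex} when $(A_\sigma)$ holds for all distinct $x,y\in C$. The cases $\sigma>0$, $\sigma=0$, and $\sigma<0$ are, respectively, \emph{strong quasiconvexity} with modulus $\sigma$, \emph{quasiconvexity}, and \emph{weak quasiconvexity} with modulus $-\sigma$ in the sense of \cite[Definition~3.1]{dr26}.
\end{definition}

\section{The gradient condition with the exact modulus}

We begin with a criterion for a function on an interval to attain its maximum at an endpoint.

\begin{lemma}[One-dimensional maximum principle]\label{lem:max}
Let $\varphi\colon[-1,1]\to\R$ be differentiable, and assume that
\begin{equation}\label{eq:mirror}
\varphi(-s)\le\varphi(s)\quad\Longrightarrow\quad s\,\varphi'(s)\ge0,
\qquad 0<|s|<1 .
\end{equation}
Then $\varphi\le\max\{\varphi(-1),\varphi(1)\}$ on $[-1,1]$.
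\end{lemma}

\begin{proof}
Let $\eps>0$, and let $t$ maximize the continuous function
\[
\psi(s):=\varphi(s)+\eps|s|
\]
on $[-1,1]$. If $t=0$, the one-sided derivatives of $\psi$ give $\varphi'(0)+\eps\le0\le\varphi'(0)-\eps$, which is impossible. If $0<|t|<1$, then $\psi(-t)\le\psi(t)$ means $\varphi(-t)\le\varphi(t)$, so Fermat's rule and \eqref{eq:mirror} give
\[
0=t\,\psi'(t)=t\,\varphi'(t)+\eps|t|>0,
\]
which is also impossible. Hence $t=\pm1$, and $\varphi\le\psi\le\max\{\varphi(-1),\varphi(1)\}+\eps$. Now let $\eps\downarrow0$.
\end{proof}

For $\sigma\ge0$, the next statement is \cite[Theorem~3.2]{bn25}.

\begin{theorem}\label{thm:main}
For any $\sigma\in\R$ and any G\^ateaux differentiable function $f$ on a nonempty open convex set $C\subseteq X$, these two properties are equivalent:
\begin{enumerate}[(a)]
\item $f$ is $\sigma$-quasiconvex.
\item All $x,y\in C$ satisfy
\begin{equation*}\tag{$B_\sigma$}
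f(x)\le f(y)\quad\Longrightarrow\quad\la\nabla f(y),x-y\ra\le-\frac\sigma2\|x-y\|^2 .
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b). This direction is standard. When $f(x)\le f(y)$, inequality $(A_\sigma)$ can be written as
\[
\frac{f(y+\lambda(x-y))-f(y)}{\lambda}\le-\frac\sigma2(1-\lambda)\|x-y\|^2 ,
\]
and $(B_\sigma)$ is its limit as $\lambda\downarrow0$.

(b) $\Rightarrow$ (a). Given $x,y\in C$, define for $s\in[-1,1]$
\begin{equation}\label{eq:profile}
h:=\frac{y-x}{2},\qquad z_s:=\frac{x+y}{2}+sh,\qquad
\varphi(s):=f(z_s)+\frac\sigma2(1-s^2)\|h\|^2 .
\end{equation}
The function $\varphi$ is differentiable, with $\varphi'(s)=\la\nabla f(z_s),h\ra-\sigma s\|h\|^2$. If $\varphi(-s)\le\varphi(s)$, then $f(z_{-s})\le f(z_s)$. As $z_{-s}-z_s=-2sh$, condition $(B_\sigma)$ for this pair reads
\[
-2s\la\nabla f(z_s),h\ra\le-2\sigma s^2\|h\|^2,
\qquad\text{that is,}\qquad s\,\varphi'(s)\ge0 .
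\]
By Lemma~\ref{lem:max}, $\varphi(s)\le\max\{\varphi(-1),\varphi(1)\}=\max\{f(x),f(y)\}$ for all $s\in[-1,1]$. For $s=1-2\lambda$ this is $(A_\sigma)$, because then $z_s=\lambda x+(1-\lambda)y$ and $(1-s^2)\|h\|^2=\lambda(1-\lambda)\|x-y\|^2$.
\end{proof}

\begin{remark}[Comparison with the earlier proofs]\label{rem:comparison}
The proof of \cite[Lemma~3.1]{bn25} splits the restriction of $f$ into two monotone branches and inverts them. It shows that the inverses are absolutely continuous, integrates an almost-everywhere bound for a potential built from them, and reaches the minimizer by a limit. The case $\sigma=0$ is proved separately. Up to a change of variable, our $\varphi$ is the \emph{compensated profile} of \cite[Definition~4.1]{bn25}, which is maximized in \cite[Proposition~4.6]{bn25} to obtain a different characterization.

The comparison of a maximizer $t$ with $-t$ is Step~1 in the proof of \cite[Lemma~3.1]{mhsl26}. There the strict inequality needed for a contradiction comes from lowering the modulus. In the coordinates \eqref{eq:profile}, this amounts to adding $\eps s^2$ and a constant to $\varphi$. Since $\eps s^2$ has zero slope at the origin, the case $t=0$ survives. Steps~2--4 of that proof exclude it by establishing the monotonicity of both branches with Dini's theorem, inverting the branches, and deriving incompatible bounds on the width of the sublevel intervals, one of them by summing over ever finer partitions.

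Making an inequality strict by a small perturbation is a familiar device from proofs of maximum principles and of Dini's theorem. What we add is the choice of $\eps|s|$ in place of $\eps s^2$. This term is still even, so the reflection applies. Its corner excludes $t=0$ in one line, and no information about the shape of $f$ or its sublevel sets is required.
\end{remark}

\begin{remark}[Negative moduli]\label{rem:weak}
Let $\rho>0$. For differentiable functions on open convex subsets of $\R^n$, Dey and Reich \cite[Section~3.2]{dr26} prove that $(A_{-\rho})$ implies $(B_{-\rho})$ and obtain a converse with $3\rho/2$ in place of $\rho$. They ask whether $3\rho/2$ can be lowered to $\rho$ \cite[Remark~3.5]{dr26}. Theorem~\ref{thm:main} with $\sigma=-\rho$ shows that it can. In this range the sublevel sets on a line need not be intervals, so it matters that the proof does not use them.
\end{remark}

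\section{The Dini condition with the exact modulus}

The simplification does not depend on differentiability. The following result was proved in \cite[Theorem~3.1]{mhsl26} for functions continuous along segments, in answer to a question in \cite[Section~5]{bn25}.

\begin{theorem}\label{thm:dini}
Let $\sigma>0$, let $C\subseteq X$ be convex, and let $f\colon C\to\R$ be upper semicontinuous on every segment in $C$. Then $f$ is $\sigma$-quasiconvex if and only if it satisfies $(B^+_\sigma)$.
\end{theorem}

\begin{proof}
\emph{Necessity.} We recall the argument of \cite{mhsl26}. Let $x\ne y$ with $f(x)\le f(y)$, and let $\tau>0$ be such that $y_\tau:=y+\tau(y-x)\in C$. Applying $(A_\sigma)$ to $x$ and $y_\tau$ with $\lambda=\tau/(1+\tau)$ gives
\[
f(y)+\frac\sigma2\tau\|x-y\|^2\le\max\{f(x),f(y_\tau)\}.
\]
The left side exceeds $f(x)$, so the maximum is $f(y_\tau)$. Every difference quotient defining $D^+f(y;y-x)$ is therefore at least $\frac\sigma2\|x-y\|^2$.

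\emph{Sufficiency.} Take distinct $x,y\in C$ and $\eps>0$, and use the notation \eqref{eq:profile}. Being upper semicontinuous, $\psi(s):=\varphi(s)+\eps|s|$ has a maximizer $t\in[-1,1]$. As in Section~2, $(A_\sigma)$ follows on letting $\eps\downarrow0$ once we know that $|t|=1$. Suppose that $|t|<1$. After exchanging $x$ and $y$ if necessary, we have $0\le t<1$. Since $\psi(t+\tau)\le\psi(t)$ for small $\tau>0$,
\begin{equation}\label{eq:upper}
D^+f(z_t;h)\le\sigma t\|h\|^2-\eps .
\end{equation}
On the other hand, if $u\in[-1,t)$ and $f(z_u)\le f(z_t)$, then $(B_\sigma^+)$ for the pair $(z_u,z_t)$, divided by $t-u$, gives
\begin{equation}\label{eq:lower}
D^+f(z_t;h)\ge\frac\sigma2(t-u)\|h\|^2 .
\end{equation}
If $t>0$, we may take $u=-t$, because $\psi(-t)\le\psi(t)$. If $t=0$, we may take any $u<0$ close enough to $0$, because $\psi(u)\le\psi(0)$ then yields
\[
f(z_u)-f(z_0)\le\frac\sigma2u^2\|h\|^2-\eps|u|\le0 .
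\]
In both cases \eqref{eq:lower} contradicts \eqref{eq:upper}.
\end{proof}

\section{Conclusion}

To recover the full modulus on a segment, the gradient condition is needed only for pairs of points symmetric about the midpoint. For such a pair it says that the compensated profile has nonnegative outward slope at the higher of the two points. After a small multiple of the distance to the midpoint is added, the profile can attain its maximum only at an endpoint. This proves the theorem of Bao and Nam for moduli of either sign, and for positive moduli the same perturbation handles upper semicontinuous functions.

\end{document}
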